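# ON THE BEST L-ESTIMATES FOR DENSITIES WITH INTERIOR SINGULARITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The accuracy attainable by $L$-estimates of location with arbitrary coefficients is determined for densities which have finitely many jumps, or power-type cusps, zeros or poles, inside the support, and finite Fisher information elsewhere. One sequence of symmetric poles, where the answer can be different, is excluded. All attainable rates of convergence in probability are described. If some moment of positive order is finite, the exact asymptotics of the minimum variance is found, and the best $L$-estimate is shown to be asymptotically linear and normal. For a single jump between positive values $a_-,a_+$ at the $p$-quantile, the minimum variance is asymptotic to $2(a_+-a_-)^{-2}n^{-3/2}\sqrt{p(1-p)\log n}$, and no $L$-estimate attains the rate $1/n$ of the Pitman estimate.

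*Mathematics Subject Classification:* Primary 62G30, 62F12.

*Keywords:* $L$-estimates, asymptotic linearity, best linear unbiased estimate, infinite Fisher information.

## 1. Assumptions and main results

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$, and let $X_n^{(1)}\le\dots\le X_n^{(n)}$ be their ordered values. By an $L$-estimate we mean a statistic

$$L_n=\sum_{i=1}^n c_{ni}X_n^{(i)},\qquad \sum_{i=1}^n c_{ni}=1, \tag{1}$$

with arbitrary non-random real coefficients, which may depend on $F$. After subtraction of a constant $b_n$, it estimates $\theta$ in the model $F(x-\theta)$. We ask how accurate such an estimate can be when the density is singular inside its support. The variable $X$ need not be integrable. The following conditions will be used.

**(A1)** $F$ has a density $f$ vanishing outside an interval $(d,D)$, $-\infty\le d<D\le\infty$. There is a finite non-empty set of *singular points* $x_s\in(d,D)$ such that $f>0$ on the rest of $(d,D)$, the function $\sqrt f$ is locally absolutely continuous on the rest of $\mathbb R$, and $(\sqrt f)'$ is square integrable outside every neighbourhood of this set.

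**(A2)** At each singular point, for small $x\neq0$,
$$f(x_s+x)=a_0+a_\pm|x|^\alpha+f_1(x),$$
where $\pm$ is the sign of $x$, the parameters may depend on $s$, and either

- (a) $a_0=0$, $a_\pm>0$, $-1<\alpha<1$ (a pole, a jump or a zero), or
- (b) $a_0>0$, $(a_+,a_-)\ne(0,0)$, $0<\alpha<\frac12$ (a cusp).

The function $f_1$ has $m=\lceil 1/(1+\alpha)\rceil$ continuous derivatives for small $x\ne0$, and $x^if_1^{(i)}(x)=\mathcal O(|x|^{\alpha+\varepsilon})$ for $0\le i\le m$ and some $\varepsilon>0$.

**(A3)** In the case (a), if $1/(1+\alpha)$ is an odd integer, then $a_+\ne a_-$.

**(A4)** $E|X|^\beta<\infty$ for some $\beta>0$.

Note that $m=1$ except at poles. With a singular point we associate $p=F(x_s)$, the function $k(t)=k_\pm|t|^{\nu-1}$, and the following quantities.

| | $\nu$ | $\lambda$ | $\tau$ | $k_\pm$ | $q_0$ | $\sigma$ | $w(t)$ |
|---|---|---|---|---|---|---|---|
| (a) | $\frac1{1+\alpha}$ | $2\nu-1$ | $1$ | $\nu(\nu a_\pm)^{-\nu}$ | $0$ | $1$ | $k(t)$ |
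| (b) | $1+\alpha$ | $1-2\alpha$ | $1-2\alpha$ | $-a_\pm a_0^{-2-\alpha}$ | $1/a_0$ | $0$ | $q_0$ |

For $j\in C_c^\infty(\mathbb R)$ put
$$Kj(z)=\int j(t)k(t+z)\,dt,\qquad \psi_j(t)=\int_{-\infty}^t j(y)w(y)\,dy,$$
and let

$$\mathcal J=\Big\{j\in C_c^\infty(\mathbb R):\ \int j=\sigma,\ Kj=-q_0\text{ on }[-1,1]\Big\},\qquad A=\inf_{j\in\mathcal J}\int\psi_j^2. \tag{2}$$

The index $s$ is attached to these symbols when several singular points are considered together.

**THEOREM 1.** *Let $r_n>0$. Call the rate $r_n$ attainable if $L_n-b_n=\mathcal O_P(r_n)$ for some $L$-estimates $L_n$ and some constants $b_n$.*

(I) *Suppose that (A1)–(A3) hold, and put $\lambda^*=\max_s\lambda_s$. Then $r_n$ is attainable if and only if*
$$r_n\,n^{1/2+\lambda^*/4}\to\infty. \tag{3}$$

(II) *Suppose that (A1) holds with one singular point $x_1$, and that $f(x_1+x)=a|x|^\alpha$ for small $x\neq0$, where $a>0$ and $\nu=1/(1+\alpha)\in\{3,5,\dots\}$. Then $r_n$ is attainable if and only if $\liminf r_nn^{\nu/2}>0$.*

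In the case (a) we have $1/2+\lambda/4=\nu/2+1/4$. Hence (II) shows that (A3) cannot be omitted from (I).

Let $V_n$ be the infimum of $\operatorname{Var}L_n$ over all statistics (1). When it is finite, it is attained, because the variance is a non-negative quadratic form on the linear space of coefficient vectors for which it exists. After centring, the minimizer is the best linear unbiased estimate of location.

**THEOREM 2.** *Suppose that (A1)–(A4) hold.*

(I) *The constants $A_s$ are positive and finite, and*
$$\frac1{V_n}\sim n\sum_s\frac1{A_s}\left(\frac{n}{\tau_s\,p_s(1-p_s)\log n}\right)^{\lambda_s/2}. \tag{4}$$
*A variance asymptotic to $V_n$ is achieved by integral coefficients $c_{ni}=\int_{(i-1)/n}^{i/n}J_n(u)\,du$, and also by coefficients proportional to $J_n(\frac i{n+1})$, with suitable score functions $J_n\in C_c^\infty(0,1)$.*

(II) *At a jump, $1/A=(a_+-a_-)^2/2$. At a cusp,*
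$$\frac1A=\frac{\Gamma(1+\alpha)^2\,\Gamma(\frac12-\alpha)\,\Gamma(\frac32-\alpha)}{\pi(2a_0)^{2\alpha}}\,\big(a_+^2+a_-^2-2a_+a_-\cos\pi\alpha\big). \tag{5}$$

(III) *If $L_n$ are any $L$-estimates with $\operatorname{Var}L_n\sim V_n$, then with $\psi^{(n)}(x)=n\big(E(L_n\mid X_1=x)-EL_n\big)$,*
$$L_n=EL_n+\frac1n\sum_{i=1}^n\psi^{(n)}(X_i)+R_n,\qquad ER_n^2=o(V_n),$$
*and $(L_n-EL_n)/\sqrt{V_n}\to N(0,1)$ in distribution.*

For example, let $f$ be the standard Cauchy density multiplied by $\frac12$ for $x<0$ and by $\frac32$ for $x>0$. Then $V_n\sim\frac{\sqrt3}{2}\pi^2n^{-3/2}\sqrt{\log n}$. Every rate $r_n$ with $n^{3/4}r_n\to\infty$ is attainable, but $n^{-3/4}$ itself is not. At zeros and poles the constant $A$ is given here only by the variational formula (2).

Best linear unbiased estimates were introduced by Lloyd [9], and $1/V_n$ is the linear sensitivity of Tukey [12]. For smooth densities, Chernoff, Gastwirth and Johns [2] constructed $L$-estimates which asymptotically attain the information bound. For a fixed score function, asymptotic linearity with remainder $\mathcal O_P(1/n)$ is treated by Jurečková and Sen [6]. Hönschová and Rublík [4] proved it for integral coefficients under conditions which require neither a finite mean nor a density.

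The last result suggests our question. It allows a jump of the density, and then the information inequality puts no positive lower bound on the variance of the linear term. Moreover, the order $1/n$ of the remainder is exactly the optimal rate of estimation at a jump. One could therefore hope to reach this rate by letting the score function depend on $n$. Theorem 1 shows that this is impossible.

Polfeldt [10] studied a singularity at the endpoint $0$ of the support. Under his conditions, if $f$ varies regularly there with exponent in $(-1,1)$, the minimum variance of unbiased estimates has order $(F^{-1}(1/n))^2$. This is already the squared scale of $X_n^{(1)}$. For interior singularities, the rates of Bayes and Pitman estimates are given by Ibragimov and Has'minskii [5, Chapters V and VI]; for cusps see also Prakasa Rao [11]. Under the conditions of these works, the exponents of $1/n$ compare with ours as follows.

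| singularity | optimal estimates | threshold in (3) |
|---|---|---|
| jump | $1$ | $\frac34$ |
| zero or pole | $\frac1{1+\alpha}$ | $\frac14+\frac1{2(1+\alpha)}$ |
| cusp | $\frac1{1+2\alpha}$ | $\frac34-\frac\alpha2$ |

In every row the threshold lies strictly between $\frac12$ and the optimal exponent. We know of no earlier determination even of the order of $V_n$ in these cases.

The loss arises because the rank of a singular point fluctuates on the scale $\sqrt n$. Fixed coefficients must cancel this fluctuation over a whole window of ranks, and they then collect the noise of all spacings in the window. The exponent $\frac34$ in the Bahadur–Kiefer remainder [7] has a similar origin.

The proof of Lemma 3 starts from the integral representation used in [4] and [6]. The variance lower bound combines the ideas behind the Cramér–Rao and Chapman–Robbins [1] inequalities with the fact that (1) is linear in the quantile function.

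## 2. Proofs

Write $Q=F^{-1}$, $q=Q'$, $g=1/q=f\circ Q$ and $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, with order statistics $U_n^{(i)}$. By (A1), $g(0+)=g(1-)=0$, and $g'$ is square integrable away from the points $p_s$.

Except in the proof of Theorem 1(II), we assume (A1)–(A3). The letter $C$ denotes varying constants, and all estimates are meant for large $n$ and small $h>0$. The reflection of a function or distribution $y$ is denoted by $y^\vee$, so that $Ky=y^\vee*k$.

Fix an even function $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Let $\delta>0$ be so small that the intervals $[p_s-2\delta,p_s+2\delta]$ are disjoint, lie in $(0,1)$, and are covered by the local expansions below. Put $\omega(u)=\zeta(2(u-p)/\delta)$.

**LEMMA 1.** *With a possibly smaller $\varepsilon>0$,*
$$u^i\frac{d^i}{du^i}\big(q(p+u)-q_0-k(u)\big)=\mathcal O(|u|^{\nu-1+\varepsilon}),\qquad 0\le i\le m.$$

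*Proof.* In the case (a), the function $y\mapsto(F(x_s+h^\nu y)-p)/h$ differs from $\pm\nu a_\pm|y|^{1/\nu}$ by $\mathcal O(h^{\nu\varepsilon})$, together with $m+1$ derivatives, on compact sets not containing $0$. The limit has a non-vanishing derivative. Hence the inverse functions $t\mapsto(Q(p+ht)-x_s)/h^\nu$ converge in the same sense and at the same rate, and it suffices to take $t=\pm1$.

In the case (b), substitute $Q(p+u)-x_s=q_0u+\mathcal O(|u|^{1+\alpha})$ into $q=1/f(Q)$ and $q'=-f'(Q)/f(Q)^3$. $\square$

Put $\Lambda=h^\nu$ in the case (a) and $\Lambda=h$ in the case (b). In both cases

$$\Lambda^4h^{-2\nu-1}=h^\lambda,\qquad (h/\Lambda)^2=h^{\tau-\lambda}. \tag{6}$$

Define
$$k_h(t)=h^{1-\nu}\big(q(p+ht)-q_0\big),\qquad w_h(t)=\frac h\Lambda\,q(p+ht),$$
and let $K_h$ be the operator $K$ with $k_h$ in place of $k$. By Lemma 1, $k_h-k=\mathcal O(h^\varepsilon)$ in $L^1$ on bounded intervals, and $w_h\to w$, $w_h'\to w'$ pointwise off $0$. Further, for $0<|t|\le2\delta/h$,

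$$|k_h|+|tk_h'|\le C|t|^{\nu-1},\qquad C^{-1}w\le w_h\le Cw,\qquad |tw_h'|\le Cw. \tag{7}$$

Since $\nu>\frac12$ in the case (a) and $\alpha<\frac12$ in the case (b), the function

$$\Upsilon(t)=\big(|t|^{\nu-2}+|t|^{-1}\big)/w(t) \tag{8}$$

is bounded and square integrable on $|t|\ge1$.

**LEMMA 2.** *There are a compactly supported real distribution $T$ and a $C^\infty$ function $e$ vanishing on $[-1,1]$ such that*
$$\langle T,1\rangle=0,\qquad T*k=\delta_0-e, \tag{9}$$
*where $\delta_0$ is the Dirac measure.*

*Proof.* By homogeneity of $k$, the relations (9) are preserved by the dilations
$$T_R(t)=R^{-1-\nu}T(t/R),\qquad e_R(t)=R^{-1}e(t/R).$$
On the two open half-lines, the Fourier transform $\hat k$ equals $c|\xi|^{-\nu}$ and $\bar c|\xi|^{-\nu}$. Here $c\neq0$, since otherwise $k$ would be a polynomial, which (A2) and (A3) exclude.

Let $T^0$ be the inverse Fourier transform of the symbol $(1-\zeta)/\hat k$. Then $(1-\zeta)T^0$ and $T^0*k-\delta_0$ are Schwartz functions. Subtracting a suitable multiple of $\zeta$ from $\zeta T^0$, we obtain a compactly supported $T^1$ satisfying (9) with some smooth function $e^1$. After a dilation we may assume that $|e^1|\le\frac18$ on $[-4,4]$.

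By the contraction principle, the equation $y=\zeta\cdot(e^1+e^1*y)$ has a continuous solution supported in $[-2,2]$, and the equation shows that $y$ is smooth. Take $T=T^1+T^1*y$ and $e=(1-\zeta)(e^1+e^1*y)$. $\square$

For $y\in C^\infty[-2,2]$ put $Sy=(T_4*(\zeta y))^\vee$. The functions $Sy$ are smooth and supported in a fixed compact set. The operator $S$ is continuous with a fixed finite loss of derivatives, and

$$\int Sy=0,\qquad KSy=y\quad\text{on }[-1,1]. \tag{10}$$

Choose $j_0\in C_c^\infty$ with integral $1$ and put $j_1=j_0-SKj_0$. Then $\int j_1=1$ and $Kj_1=0$ on $[-1,1]$. The class $\mathcal J$ is non-empty, because it contains $\sigma j_1-Sq_0$. For $j\in\mathcal J$ we have $\int jw=0$, so $\psi_j$ has compact support.

Taking $\rho=(T_{4R}*(\zeta(\cdot/R)y))^\vee$ with small $R$, we also see that for every smooth $y$

$$\text{there is }\rho\in C_c^\infty(-1,1)\text{ with }\int\rho=0\text{ and }K\rho=y\text{ near }0. \tag{11}$$

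**LEMMA 3.** *Let $j\in\mathcal J$, and let $h=h_n$ satisfy $nh^2\to\infty$ and $nh^2=\mathcal O(\log n)$. There are $J_n\in C_c^\infty(0,1)$ such that the $L$-estimates with either type of coefficients from Theorem 2(I) satisfy*
$$L_n=b_n+\frac{h^{(\lambda-1)/2}}n\sum_{i=1}^n\psi_j\Big(\frac{U_i-p}h\Big)+R_n,\qquad R_n=o_P\big(\sqrt{h^\lambda/n}\big). \tag{12}$$
*If (A4) holds and $nh^2=\kappa\log n$ with $\kappa>\tau p(1-p)$, then also $ER_n^2=o(h^\lambda/n)$.*

*Proof.* Put $j^0=j+(h^\nu/\Lambda-\sigma)j_1$ and $H=\Lambda h^{-1-\nu}$. For a fixed integer $N$ let
$$j_h=\sum_{i=0}^N\big(S(K-K_h)\big)^ij^0,\qquad J_n(u)=H\,j_h\Big(\frac{u-p}h\Big).$$
Between $C^i$ spaces on fixed bounded intervals, $K-K_h$ has norm $\mathcal O(h^\varepsilon)$ on compactly supported functions. Hence the $j_h$ have a common compact support and tend to $j$ in $C^1$. By (10), $\int J_n=1$, and on $[-1,1]$ the sum telescopes:
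$$q_0+K_hj_h=(K_h-K)\big(S(K-K_h)\big)^Nj^0=\mathcal O(h^{N\varepsilon}).$$
Consider
$$G(y)=\int J_n(u+y)\,dQ(u)=\frac\Lambda h\big(q_0+K_hj_h(-y/h)\big).$$
If $N$ is large enough, then for every fixed $B\geq1$

$$\sup_{|y|\le h}|G(y)|=o(h^{\lambda/2}),\qquad \sup_{|y|\le Bh}|G(y)|\le C\Lambda/h. \tag{13}$$

We first treat integral coefficients. Put
$$\Delta(u)=n^{-1}\#\{i:U_i\le u\}-u,\qquad Z=\Delta(p),$$
$$\Psi(u)=\int_0^uJ_n\,dQ,\qquad \Theta(u,y)=\int_0^y\big(J_n(u+z)-J_n(u)\big)dz.$$
Integration by parts gives

$$L_n=\int_0^1 J_nQ+\frac1n\sum_{i=1}^n\Big(\Psi(U_i)-\int_0^1\Psi\Big)-\int_0^1\Theta(u,\Delta(u))\,dQ(u). \tag{14}$$

We have $\Psi(p+ht)=H\Lambda\int_{-\infty}^tj_hw_h$, where $H\Lambda=h^{(\lambda-1)/2}$ by (6). To the right of the support of $J_n$, the function $\Psi$ equals $G(0)$. Thus $\Psi(u)-h^{(\lambda-1)/2}\psi_j((u-p)/h)$ has norm $o(h^{\lambda/2})$ in $L^2(0,1)$. It remains to bound the last integral in (14), which equals $R'+R''$ with
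$$R'=\int_0^Z\big(G(y)-G(0)\big)dy,\qquad R''=\int_0^1\big(\Theta(u,\Delta(u))-\Theta(u,Z)\big)dQ(u).$$

Let $\Omega=\{\sup|\Delta|\le Bh\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\Omega^c)\le2e^{-2B^2nh^2}$ and $\|\sup|\Delta|\|_4\le Cn^{-1/2}$.

On $\Omega$, the integrand of $R''$ vanishes outside an interval $|u-p|\le Ch$, whose $dQ$-measure is $\mathcal O(\Lambda)$. Inside this interval it is bounded by $CHh^{-1}|\Delta(u)-Z|\sup|\Delta|$, and the binomial moments give $\|\Delta(u)-Z\|_4\le C\sqrt{h/n}$. Therefore
$$\|R''1_\Omega\|_2\le C(nh^2)^{-1/2}\sqrt{h^\lambda/n}.$$
By (13), $\|R'1_{\{|Z|\le h\}}\|_2=o(\sqrt{h^\lambda/n})$. Since $P(\Omega\cap\{|Z|\le h\})\to1$, (12) follows.

Now assume the additional conditions. On $\Omega$ we have $|R'|\le C\Lambda$, and $\Lambda^2=(h^\lambda/n)\,n^{\tau/2+o(1)}$ by (6). Bernstein's inequality gives $P(|Z|>h)\le Cn^{-\kappa/(2p(1-p))}$. Hence $E(R'^21_\Omega)=o(h^\lambda/n)$.

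By (A4), $|Q(u)|\le C(u(1-u))^{-1/\beta}$, so the central order statistics occurring in $L_n$ have bounded fourth moments. Consequently $\|R'+R''\|_4$ is bounded by a power of $n$ which does not depend on $B$. For large $B$, the Cauchy–Schwarz inequality makes the contribution of $\Omega^c$ negligible.

Finally, the numbers $n^{-1}J_n(\frac i{n+1})$ differ from the integral coefficients by $\mathcal O(H/n)=o(1)$ in total absolute value. Apply both sets of coefficients to the variables $X_n^{(i)}-x_s$. On $\Omega$ the results differ by $\mathcal O(H\Lambda/n)=o(\sqrt{h^\lambda/n})$, and $\Omega^c$ is treated as above. Normalization multiplies the result by a non-random factor $1+o(1)$, which preserves both assertions. $\square$

*Proof of Theorem 1(I).* The linear term in (12) has variance

$$\Big(\int\psi_j^2+o(1)\Big)\frac{h^\lambda}n. \tag{15}$$

If (3) holds, apply Lemma 3 at a point with $\lambda=\lambda^*$, letting $nh^2\to\infty$ so slowly that $h^\lambda/n\le r_n^2$. This proves sufficiency.

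Conversely, suppose that $L_n-b_n=\mathcal O_P(r_n)$, and that $r_n=\mathcal O(n^{-1/2-\lambda^*/4})$ along a subsequence, to which we restrict attention. Put $h=\kappa/\sqrt n$ with $\kappa$ fixed. We shall construct a transformation of the sample which is hard to detect, but which moves $L_n$ by much more than $r_n$ when $\kappa$ is large.

At a singular point let $P_h(t)=(Q(p+ht)-x_s)/\Lambda$. By Lemma 1, on compact subsets of $(0,\infty)$ this function converges, with $m$ derivatives, to $P(t)=k_+t^\nu/\nu$ in the case (a) and to $P(t)=q_0t$ in the case (b). The matrix $(P^{(i)}(l))$, $0\le i<m$, $1\le l\le m$, is non-singular. Indeed, in the case (a) it is a rescaled Vandermonde matrix because $m-1<\nu$, and in the case (b) we have $m=1$.

Hence there are bounded numbers $\mu_l=\mu_l(h)$ such that $\sum_l\mu_lP_h(t+l)-1$ vanishes at $t=0$ together with its first $m-1$ derivatives. Put

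$$M(u)=\frac1\Lambda\sum_{l=1}^m\mu_l\big(Q(u+lh\omega(u))-Q(u)\big). \tag{16}$$

The map $u\mapsto u+lh\omega(u)$ is an increasing bijection of $(0,1)$. The joint density of the transformed uniform sample has squared $L^2$ norm
$$\Big(\int_0^1(1+lh\omega')^{-1}\Big)^n=(1+\mathcal O(h^2))^n=\mathcal O(1).$$
Thus $L_n-b_n$, computed from the transformed sample, is still $\mathcal O_P(r_n)$. By (6), $r_n/\Lambda\to0$, and so

$$\sum_{i=1}^nc_{ni}M(U_n^{(i)})=o_P(1). \tag{17}$$

For $|u-p|\le\delta/2$ and $t=(u-p)/h$ we have $1-M(u)=(h^\nu/\Lambda)v_h(t)$, where
$$v_h(0)=0,\qquad v_h'(t)=-\sum_l\mu_l\big(k_h(t+l)-k_h(t)\big).$$
The choice of $\mu_l$, the inequality $m\ge\nu$ in the case (a), and (7) yield

$$\frac{|v_h'(t)|+|v_h(t)/t|}{w(t)}\le C\begin{cases}1,&0<|t|\le\frac12,\\ 1+\sum_l|t+l|^{\nu-1},&\frac12<|t|\le m+1,\\ \Upsilon(t),&|t|>m+1.\end{cases} \tag{18}$$

Here the bound on $v_h$ follows by integration, except for $\nu=1$, when $M$ is bounded directly by (16). The right-hand side of (18) is square integrable. For $|u-p|\ge\delta/2$ we have $|M|+|M'|\le Ch/\Lambda=o(h^{-\lambda/2})$.

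If $\nu<1$, then $m=1$ and $M'$ is unbounded near $p-h$. In this case we replace $M$ by its linear interpolant on the interval $|u-p+h|\le1/(n\log n)$. With probability tending to one this interval contains no $U_i$, so (17) remains true. The integral of $v_h'^2$ does not increase, and near $t=-1$ we now have $|v_h'|\le C(nh\log n)^{1-\nu}=o(\sqrt{nh})$.

Put $y(x)=1-\sum_sM_s(F(x))$. This function vanishes at every singular point. Since $g(p+ht)=h/(\Lambda w_h(t))$, the substitution $u=F(x)$ together with (6), (7) and (18) gives

$$\int_d^D\Big(y^2\frac{f'^2}f+y'^2f\Big)dx\le Ch^{-\lambda^*},\qquad \sup|y'|=o\big(\sqrt n\,h^{-\lambda^*/2}\big), \tag{19}$$

where $C$ does not depend on $\kappa$.

Let $\theta=c_0n^{-1/2}h^{\lambda^*/2}$ and $G_t(x)=x+ty(x)$ for $0\le t\le\theta$. Since $\theta\sup|y'|\to0$, each $G_t$ is an increasing bi-Lipschitz map fixing the singular points. Moreover, $|y(x)|\le2|y(G_t(x))|$ and $|G_t(x)-x_s|/|x-x_s|\to1$ uniformly. By (A2), it follows that $f(G_t(x))\le Cf(x)$ wherever $y'(x)\ne0$.

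The square root of the density of $G_t^{-1}(X)$ is $\xi_t=\sqrt{f(G_t)G_t'}$, and
$$\frac{\partial\xi_t}{\partial t}=y\,(\sqrt f)'(G_t)\sqrt{G_t'}+\frac{y'\sqrt{f(G_t)}}{2\sqrt{G_t'}}.$$
The preceding bounds and (19) give $\|\xi_\theta-\xi_0\|_2\le Cc_0/\sqrt n$. The total variation distance between the corresponding samples is at most $\sqrt n\,\|\xi_\theta-\xi_0\|_2$, and it is unchanged when $G_\theta$ is applied to both. Thus, for a small $c_0$ not depending on $\kappa$, the laws of $(X_i)$ and $(G_\theta(X_i))$ are at distance at most $\frac12$.

Let $L_n'$ be the estimate computed from $(G_\theta(X_i))$. By (1) and (17),
$$L_n'-L_n=\theta\sum_ic_{ni}\,y(X_n^{(i)})=\theta(1+o_P(1)).$$
Choose $C_1$ such that $P(|L_n-b_n|\le C_1r_n)\ge0.9$. Then $P(|L_n'-b_n|\le C_1r_n)\ge0.4$, so both inequalities hold with probability at least $0.3$. Hence

$$\theta\le4C_1r_n \tag{20}$$

for large $n$. But $\theta=c_0\kappa^{\lambda^*/2}n^{-1/2-\lambda^*/4}$ and $\kappa$ is arbitrary, which is a contradiction. $\square$

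*Proof of Theorem 1(II).* Here $Q(p+u)=x_1+bu^\nu$ for small $u$, with $b>0$. The sample $p$-quantile therefore attains the rate $n^{-\nu/2}$.

Suppose that an attainable rate is $o(n^{-\nu/2})$ along a subsequence. Take $h=n^{-1/2}$ and replace (16) by
$$M(u)=\frac1{b\,\nu!\,h^\nu}\sum_{l=0}^\nu(-1)^{\nu-l}\binom\nu l\big(Q(u+lh\omega(u))-Q(u)\big)=\omega(u)^\nu.$$
Then (17) holds as before. The function $y=1-\omega^\nu\circ F$ does not depend on $n$, is Lipschitz and vanishes near $x_1$, so the integral in (19) is a finite constant. The preceding argument gives (20) with $\theta=c_0n^{-1/2}$, which is a contradiction. $\square$

For Theorem 2 we need the dual of the problem (2) and an integration by parts formula. Put $\mathcal E(v)=\int\big((v/w)'\big)^2$. We consider functions

$$v=c-K\rho,\qquad c\sigma+q_0\langle\rho,1\rangle=1, \tag{21}$$

where $c$ is a constant and $\rho$ is a distribution supported in $[-2,2]$. For $|t|\ge3$ we have $|K\rho|+|t(K\rho)'|\le C|t|^{\nu-1}$, and hence

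$$|(v/w)'|\le C\Upsilon\qquad(|t|\ge3). \tag{22}$$

**LEMMA 4.** (I) *If $\rho\in C_c^\infty(-1,1)$ in (21) and $v/w$ is smooth, then $A\,\mathcal E(v)\ge1$. Moreover, $0<A<\infty$.*

(II) *For every $\eta\in(0,1)$ there is a function (21) with $\rho\in C_c^\infty(-1-\eta,1+\eta)$ which vanishes near $0$ and satisfies $\mathcal E(v)\le(1+\eta)/A$.*

*Proof.* (I) For $j\in\mathcal J$, the symmetry $\int jK\rho=\int\rho Kj$ gives
$$1=\int jv=-\int\psi_j\,(v/w)',$$
and the Cauchy–Schwarz inequality applies. A function $v$ of the required kind exists: in the case (a) use (11) with $y=1$, and in the case (b) take any $\rho$ with integral $1/q_0$. By (22), $\mathcal E(v)<\infty$, so $A>0$. Since $\mathcal J\ne\emptyset$, also $A<\infty$.

(II) Let $\psi^*$ be the element of least norm in the $L^2$ closure of the affine set $\{\psi_j:j\in\mathcal J\}$. Then $\int\psi^*\psi_j=A$ for all $j\in\mathcal J$. Put
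$$v(t)=-\frac{w(t)}A\int_0^t\psi^*.$$
We have $\mathcal E(v)=1/A$ and $\int jv=1$ for $j\in\mathcal J$. Consequently $v$ annihilates every test function $j$ with $\int j=0$ and $Kj=0$ on $[-1,1]$.

By (10), this applies to $j-SKj-(\int j)j_1$ for an arbitrary test function $j$. Thus $v=c-K\rho$, where
$$c=\int j_1v,\qquad \langle\rho,y\rangle=-\int v\,Sy.$$
It also applies to $Sy$ when $y=0$ on $[-1,1]$, so $\rho$ is supported in $[-1,1]$. Testing against an element of $\mathcal J$ gives the normalization in (21).

It remains to regularize $v$. Put $v_a=\zeta(\cdot/a)v$. Since $v/w$ vanishes at $0$ and has a square integrable derivative, $v(t)/w(t)=o(|t|^{1/2})$. Hence $\mathcal E(v_a)\to0$ and $\|v_a\|_1\to0$ as $a\to0$.

Fix a small $R$ and add $(T_R*v_a)^\vee$ to $\rho$. This preserves the support condition and the normalization, and it replaces $v$ by
$$v-v_a+e_R*v_a.$$
For small $a$ the new function vanishes near $0$. The function $e_R$ is smooth, vanishes on $[-R,R]$ and equals $-T_R*k$ off $0$. As in (22), it follows that $\sup_{|z|\le R/2}\mathcal E(e_R(\cdot-z))<\infty$. Therefore $\mathcal E(e_R*v_a)\le C\|v_a\|_1^2\to0$.

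Finally, fix $a$ and mollify the new function and its $\rho$. The mollified functions still vanish near $0$, converge in $H^1$ on bounded intervals, and satisfy (22) uniformly. Thus their values of $\mathcal E$ converge. $\square$

**LEMMA 5.** *Let $\tilde Q$ be increasing and locally absolutely continuous on $(0,1)$, and let $\tilde L=\sum_ic_{ni}\tilde Q(U_n^{(i)})-b$ be square integrable. Let $\gamma=\gamma(U_1,\dots,U_n)$ be given by a $C^1$ function on $[0,1]^n$. Suppose that $\Phi$ is absolutely continuous, $\Phi(0)=\Phi(1)=0$, $\Phi'\in L^2$ and $\Phi\tilde Q'\in L^1$. Then*
$$E\Big[\gamma\sum_ic_{ni}(\Phi\tilde Q')(U_n^{(i)})\Big]=-E\big[\tilde L\,W(\Phi)\big],\qquad W(\Phi)=\sum_i\big(\gamma\,\Phi'(U_i)+\Phi(U_i)\,\partial_i\gamma\big).$$

*Proof.* As a function of $U_i$, the statistic $\tilde L$ is locally absolutely continuous with derivative $c_{nl}\tilde Q'(U_i)$, where $l$ is the rank of $U_i$. If $\Phi$ has compact support in $(0,1)$, integrate by parts in each variable and add the results.

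In general, multiply $\Phi$ by piecewise linear cut-off functions. Since $\Phi(u)=o(\sqrt{u(1-u)})$ at the endpoints, the products converge to $\Phi$ in $H^1$. The right-hand side then converges by the Cauchy–Schwarz inequality, and the left-hand side by dominated convergence. $\square$

*Proof of Theorem 2(I).* Denote the right-hand side of (4) by $I_n$, and fix $\eta\in(0,1)$.

*The upper bound.* At each singular point apply Lemma 3 with $\int\psi_j^2\le(1+\eta)A$ and $\kappa=(1+\eta)\tau p(1-p)$. The resulting estimates have the variances (15). For different singular points the functions $\psi_j((u-p)/h)$ have disjoint supports, and their means are $\mathcal O(h)$. Hence the correlations of the estimates tend to zero.

Their average with weights inversely proportional to the variances has variance at most $(1+C\eta)/I_n$, and it has coefficients of the same type. Letting $\eta$ tend to zero slowly, we obtain estimates of either type with variance at most $(1+o(1))/I_n$.

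*The lower bound.* Let $L_n$ be any $L$-estimate with finite variance. For each singular point choose $\chi\in C_c^\infty(0,1)$, equal to $1$ near $p$, with
$$\int_0^1\chi'^2\le\frac{1+\eta}{p(1-p)}.$$
Such a function is obtained by approximating $\min\{u/p,(1-u)/(1-p)\}$. Decrease $\delta$ so that $\chi=1$ on $[p-\delta,p+\delta]$, and put

$$h^2=(1+\eta)^{-4}\,\tau p(1-p)\frac{\log n}n. \tag{23}$$

Take $v=c-K\rho$ from Lemma 4(II) and an integer $N\ge\nu$. By (11), there are $\rho_0,\dots,\rho_N\in C_c^\infty(-1,1)$ with zero integrals such that $K\rho_i(t)=t^i$ near $0$. For each test function $y$, $K_hy\to Ky$ locally uniformly with all derivatives. Therefore we can add to $\rho$ a combination of the $\rho_i$, with coefficients tending to zero, so that for the resulting $\rho_h$ the function $v_h=c-K_h\rho_h$ vanishes at $0$ with its first $N$ derivatives.

By (7), $|(v_h/w_h)'|$ is at most $C|t|^N/w\le C$ for $|t|\le3$, and at most $C\Upsilon$ for $3\le|t|\le\delta/h$. Dominated convergence gives

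$$\int_{|t|\le\delta/(2h)}\big((v_h/w_h)'\big)^2dt\to\mathcal E(v). \tag{24}$$

Let $B_h=q_0\int\rho+ch^{\nu-1}$. By (21), $B_h\sim\Lambda/h$. With $t=(u-p)/h$, define

$$M(u)=\frac{\omega(u)}{B_h}\int q(u+hz)\rho_h(z)\,dz=\omega(u)\Big(1-\frac{h^{\nu-1}}{B_h}v_h(t)\Big), \tag{25}$$

and put $\Phi=(1-\sum_sM_s)\,g$.

For $|u-p|\le\delta/2$ we have $\Phi=h^\nu(B_h\Lambda)^{-1}v_h/w_h$, which is continuous also at $p$. For $|u-p|\ge\delta/2$ we have $|M|+|M'|\le Ch/\Lambda=o(h^{-\lambda/2})$. Thus $\Phi$ satisfies the conditions of Lemma 5 with $\tilde Q=Q$. By (A1), (6) and (24),

$$\int_0^1\Phi'^2\le(1+\eta+o(1))\sum_s\frac{h_s^{-\lambda_s}}{A_s}. \tag{26}$$

We use the weight
$$\gamma=\prod_s\zeta\Big(n^{-1/2}(\log n)^{-1/4}\sum_{i=1}^n\chi_s'(U_i)\Big).$$
Then $0\le\gamma\le1$, $E\gamma\to1$ and $|\partial_i\gamma|=o(n^{-1/2})$ uniformly. Since $\sup|\Phi|\le\|\Phi'\|_2$,

$$\|W(\Phi)\|_2\le(1+o(1))\sqrt n\,\|\Phi'\|_2,\qquad \|W(\omega)\|_4\le C\sqrt n. \tag{27}$$

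The identities $\sum_ic_{ni}=1$ and $\Phi q+\sum_sM_s=1$, together with Lemma 5, give

$$E\gamma=-E\big[(L_n-EL_n)W(\Phi)\big]+\sum_sE\Big[\gamma\sum_ic_{ni}M_s(U_n^{(i)})\Big]. \tag{28}$$

We show that the last sum is negligible. Fix a singular point and $|z|\le(1+\eta)h$. Let $L_n^z$ be the estimate computed from the variables $Q(U_i+z\chi(U_i))$, and let $\Pi=\prod_i(1+z\chi'(U_i))$. A change of variables shows that
$$E\big[(L_n^z-EL_n)^2\,\Pi\big]=\operatorname{Var}L_n.$$
Apply Lemma 5 with $\tilde Q(u)=Q(u+z\chi(u))$ and with $\omega$ in place of $\Phi$. As $\chi=1$ on the support of $\omega$, the Cauchy–Schwarz inequality yields

$$\Big|E\Big[\gamma\sum_ic_{ni}\,\omega(U_n^{(i)})\,q(U_n^{(i)}+z)\Big]\Big|^2\le\operatorname{Var}L_n\cdot E\big[W(\omega)^2\,\Pi^{-1}\big]. \tag{29}$$

Where $W(\omega)\ne0$, we have $z\sum_i\chi'(U_i)=\mathcal O((\log n)^{3/4})$. Since also $n|z|^3\to0$, on this set
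$$\Pi^{-1}\le n^{o(1)}\exp\Big(\frac{z^2}2\sum_i\chi'(U_i)^2\Big).$$
By the Cauchy–Schwarz inequality, (27) and (23),
$$E\big[W(\omega)^2\Pi^{-1}\big]\le n^{1+o(1)}\Big(\int_0^1e^{z^2\chi'^2}\Big)^{n/2}\le n^{1+\tau/(2+2\eta)+o(1)}.$$
On the other hand, $B_h^{-2}\sim h^{\tau-\lambda}=h^{-\lambda}n^{-\tau/2+o(1)}$, and $\|\rho_h\|_1$ is bounded. Hence (25) and (29) imply
$$\Big|E\Big[\gamma\sum_ic_{ni}M(U_n^{(i)})\Big]\Big|^2\le o(nh^{-\lambda})\operatorname{Var}L_n,$$
uniformly in the coefficients. Inserting this bound, (26) and (27) into (28), we obtain
$$1\le(1+\eta+o(1))\operatorname{Var}L_n\cdot n\sum_s\frac{h_s^{-\lambda_s}}{A_s}.$$
Since $\eta$ is arbitrary, $\liminf V_nI_n\ge1$. $\square$

*Proof of Theorem 2(II).* At a jump, $k_\pm=1/a_\pm$. The conditions defining $\mathcal J$ say that $\int j=1$ and
$$\int_{-\infty}^tj=\frac{k_+}{k_+-k_-}\qquad(|t|\le1).$$
Hence $\psi_j=1/(a_--a_+)$ on $[-1,1]$, so $A\ge2/(a_+-a_-)^2$. Functions $j$ consisting of two narrow bumps just outside $\pm1$ approach this bound.

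At a cusp, direct integration gives $\int k'(t)k'(t+z)\,dt=c_k|z|^{-\lambda}$, where
$$c_k=\alpha^2\big[(k_+^2+k_-^2)\mathrm B(\alpha,1-2\alpha)-k_+k_-\mathrm B(\alpha,\alpha)\big].$$
Thus for smooth $\rho$ in (21),
$$\mathcal E(v)=a_0^2\,c_k\iint\frac{\rho(y)\rho(z)}{|y-z|^\lambda}\,dy\,dz,\qquad \int\rho=a_0.$$

We use a classical fact on Riesz potentials (see [8]). The kernel $|y-z|^{2\alpha-1}$ is positive definite, and the probability density on $[-1,1]$ proportional to $(1-z^2)^{-\alpha}$ has constant potential on this interval. Evaluation at $0$ shows that the constant is
$$W_0=\Gamma(\alpha)\Gamma(\tfrac32-\alpha)/\sqrt\pi.$$
Consequently, the infimum of the double integral over $\rho\in C_c^\infty(-R,R)$ with integral $a_0$ equals $a_0^2W_0R^{-\lambda}$. The two parts of Lemma 4 now give $1/A=a_0^4c_kW_0$. Formula (5) follows from $\mathrm B(\alpha,\alpha)=2\cos(\pi\alpha)\,\mathrm B(\alpha,1-2\alpha)$ and the duplication formula for the gamma function. $\square$

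*Proof of Theorem 2(III).* Fix $\eta>0$. The proof of (I) provides $L$-estimates $L_n^\eta$ with $V_n\le\operatorname{Var}L_n^\eta\le(1+\eta)V_n$ for large $n$. By Lemma 3, they differ from sums of independent identically distributed terms by $o(\sqrt{V_n})$ in $L^2$. The centred terms are uniformly $o(\sqrt{V_n})$, because $nh\to\infty$. Lindeberg's theorem shows that the standardized $L_n^\eta$ are asymptotically normal.

The average of $L_n$ and $L_n^\eta$ is again an $L$-estimate, so its variance is at least $V_n$. By the parallelogram identity,
$$\operatorname{Var}(L_n-L_n^\eta)\le2\operatorname{Var}L_n+2\operatorname{Var}L_n^\eta-4V_n\le(2\eta+o(1))V_n.$$
Since $\eta$ is arbitrary, $L_n$ is asymptotically normal, and its $L^2$ distance from the space of sums of functions of single observations is $o(\sqrt{V_n})$. By Hájek's projection lemma [3], the nearest element of this space is $EL_n+n^{-1}\sum_i\psi^{(n)}(X_i)$. $\square$
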